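\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\hP}{\widehat{\mathbf{P}}}
\newcommand{\vt}{\tilde v}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{From a dual minimizer to a Kyle equilibrium:\\ a short proof for multidimensional stochastic liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
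Ekren, Nikitopoulos, and Vy construct an equilibrium of the multi-asset Kyle model with stochastic liquidity from an interior minimizer of a convex problem over matrix-valued martingales. We give a short proof of their theorem, with two corrections to its statement. The proof uses no filtering equations, duality, or dynamic programming. It assumes that a minimizer exists, but not that it is interior. The first correction is that optimality under their pricing rule is asserted among strategies having zero covariation with the price impact, as their proof tacitly requires. Adding a covariation term to the rule leaves equilibrium prices unchanged and gives optimality among all admissible strategies. The second correction is that strategies need be semimartingales only before the terminal date. Counterexamples show that the statement is false if either correction is omitted.

\medskip
\noindent\textbf{Keywords:} Kyle model, stochastic liquidity, market depth, Gaussian bridge

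\medskip
\noindent\textbf{MSC (2020):} 91G15, 60G44, 60G15, 60H30
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In the model of Kyle \cite{Kyl85} and Back \cite{Bac92}, an insider hides her orders among those of noise traders, and a market maker infers the value of the asset from the total. Collin-Dufresne and Fos \cite{CDF16} let the volatility of noise trading be random and find that market depth becomes a martingale. Ekren, Mostowski, and \v{Z}itkovi\'c \cite{EMZ25} allow non-Gaussian values in that setting, and Back, Cocquemas, Ekren, and Lioui \cite{BCEL20} treat several assets with constant volatility. Ekren, Nikitopoulos, and Vy \cite{ENV26} combine several Gaussian assets with random volatility. Their main result, \cite[Theorem 3.3]{ENV26}, assumes that a convex functional of matrix-valued martingales has an interior minimizer $M$. It asserts that $\Lambda=M^{-1}$ is then the price impact of a linear equilibrium.

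The only proof we know of is the one in \cite{ENV26}. It identifies the market maker's beliefs by means of the conditionally Gaussian filtering theorem, a matrix Riccati equation, L\'evy's characterization, and an integral equation for a characteristic function. Its optimality argument uses the dynamic value function of a primal problem, whose optimizer comes from strong duality. It also needs a stochastic integral against $M$ to be a true martingale.

This paper replaces all of these by two observations. First, the pricing error $D$ is explicit. Given the public signal, it is a Gaussian process whose covariance at times $s\le t$ does not depend on $s$. Hence $D_t$ is conditionally independent of past prices, and this one fact gives rational pricing, the posterior covariance, the bridge property, full revelation, and inconspicuousness. Second, there is no need to track equality in the verification argument. It\^o's formula and Fatou's lemma bound the insider's conditional expected profit. The candidate's \emph{unconditional} expected profit is easy to compute, and it equals the mean of the bound. The bound is therefore attained almost surely. The same computation proves that the candidate is admissible, which is not checked in \cite{ENV26}. Interiority is never used.

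Read literally, \cite[Theorem 3.3]{ENV26} is false in two respects, so we prove it with two corrections.
\begin{enumerate}[label=(\alph*)]
\item Strategies in \cite{ENV26} are arbitrary continuous semimartingales, but the proof of \cite[Theorem D.8]{ENV26} sets the covariation of depth and price equal to zero. Strategies that violate this identity can beat the candidate (Proposition~\ref{prop:deviation}). Under the pricing rule of \cite{ENV26}, we prove optimality among all admissible strategies that satisfy the identity. Under a rule with one more term, which vanishes in equilibrium, we prove optimality among all admissible strategies.
\item With several assets, the candidate can have infinite variation near the terminal date $T$, and then it is not a semimartingale on $[0,T]$. We therefore allow strategies that are semimartingales on $[0,T)$. Proposition~\ref{prop:terminal} says exactly when this is needed.
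\end{enumerate}
Every other assertion of that theorem is proved as stated, with no additional assumption on the data.

Several ingredients are borrowed. The covariance identity, and the idea of obtaining it as a first-order condition, come from \cite[Proposition 4.4]{ENV26}; we change the perturbation. The formula for $D$ is the classical integral representation of a Gaussian bridge; see \cite[Theorems 2.1 and 2.2]{BK10}. Verification by a quadratic potential follows \cite{Kyl85,Bac92,CDF16,ENV26}, and the equality of the insider's mean profit with the noise traders' mean loss goes back to \cite{Kyl85,Bac92}. The extra term in (a) is the matrix form of one introduced in optimal execution by Ackermann, Kruse, and Urusov \cite{AKU21}, who show that omitting it can make their problem ill-posed. \c{C}etin and Danilova \cite{CD21} find and repair a related defect of state-dependent pricing rules in Kyle--Back models.

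Section~\ref{sec:model} fixes the model, and section~\ref{sec:main} states the theorem. Section~\ref{sec:steps} splits it into four propositions, and section~\ref{sec:examples} presents the examples. The complete proof of the theorem is appendix~\ref{app:proof}. It uses only textbook stochastic calculus. The computations for the examples are in appendix~\ref{app:examples}.

\subsection{Notations}

The cone of positive-definite $n\times n$ matrices is $\cS^n_{++}$, symmetric matrices are compared in the Loewner order, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Semimartingales are continuous and filtrations are completed. For $\R^n$-valued semimartingales $X,Y$ and a matrix-valued semimartingale $K$, put
\[
\langle X,Y\rangle=\sum_i\langle X^i,Y^i\rangle,\qquad
\mathrm{d}X^\top K\dd Y=\sum_{i,j}K^{ij}\dd\langle X^i,Y^j\rangle,\qquad
[K,Y]^i=\sum_j\langle K^{ij},Y^j\rangle .
\]
Covariations, and stochastic integrals of continuous integrands, are limits in probability of Riemann sums. They therefore do not depend on the filtration in which they are computed.

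\section{The model}\label{sec:model}

We use the model of \cite[section 2]{ENV26}, with the enlargement of the strategy class described in (b).

\subsection{Informal description}

The values $\vt\in\R^n$ of $n$ assets become public at time $T$, but the insider knows them from the start. Her position is $X$, and that of the noise traders is $Z$. The market maker sees the sum $Y=X+Z$ and a public signal $W$ that determines the intensity of noise trading.

\subsection{Probabilistic set-up and definitions}

Let $B$ and $W$ be $n$-dimensional Brownian motions, let $\vt\sim\cN(p_0,C)$ with $C\in\cS^n_{++}$, and let the three be independent. The volatility $\sigma$ is $\cS^n_{++}$-valued and $\sF^W$-progressive, with $\E\int_0^T\|\sigma_t\|^2\dd t<\infty$. Set
\[
Z_t=\int_0^t\sigma_s\dd B_s,\qquad \sF^I_t=\sF^{B,W}_t\vee\sigma(\vt).
\]

\begin{definition}[Strategies and pricing rules]
A \emph{trading strategy} is a continuous $\R^n$-valued process $X$ on $[0,T]$, with $X_0=0$, that is an $\sF^I$-semimartingale on $[0,t]$ for each $t<T$. Its order flow is $Y=X+Z$, and the market maker's filtration is $\sF^{Y,W}$. A \emph{pricing rule} $\bfP$ maps each order flow, nonanticipatively, to an $\sF^{Y,W}$-semimartingale $P=\bfP(Y)$ on $[0,T)$. We put $P_T=\lim_{t\uparrow T}P_t$ when the limit exists.
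\end{definition}

We call a rule \emph{standard} if it lies in the class of \cite[Definition 2.2]{ENV26}. This means that $\bfP(Y)_t=H(t,\int_0^t\Lambda\dd Y)$, where $H$ is $C^{1,2}$, each $H(t,\cdot)$ is the gradient of a convex function, $\Lambda$ is an $\cS^n_{++}$-valued $\sF^W$-semimartingale, and $\E[\|\bfP(Z)_T\|^2+\int_0^T\|\bfP(Z)_t\|^2\dd t]<\infty$.

\begin{definition}[Wealth and admissibility]
Given $X$ and $P=\bfP(X+Z)$, the insider's \emph{wealth} is
\[
\Pi_t=\int_0^t(\vt-P_s)^\top\dd X_s-\langle X,P\rangle_t\quad(t<T),
\qquad \Pi_T=\liminf_{t\uparrow T}\Pi_t .
\]
The strategy is \emph{admissible} for $\bfP$ if $\inf_t\Pi_t$ is bounded below by an integrable random variable.
\end{definition}

For semimartingales on $[0,T]$, these notions coincide with those of \cite{ENV26}.

\begin{definition}[Equilibrium]
A pair $(\bfP,X^*)$ is an \emph{equilibrium within a class $\mathcal X$} of strategies if:
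\begin{enumerate}[label=(\roman*)]
\item $X^*$ is admissible, lies in $\mathcal X$, and maximizes $\E[\Pi_T\mid\vt]$ almost surely among admissible strategies in $\mathcal X$;
\item $\bfP(Y^*)_t=\E[\vt\mid\sF_t^{Y^*,W}]$ for $0\le t\le T$, where $Y^*=X^*+Z$.
\end{enumerate}
If $\mathcal X$ contains all trading strategies, we call the pair an \emph{equilibrium}.
\end{definition}

\section{Main result}\label{sec:main}

Let $\cM$ be the set of $\cS^n_{++}$-valued $\sF^W$-martingales on $[0,T]$. Each is a constant plus a stochastic integral against $W$, so it is a continuous $\sF^I$-martingale. Define
\[
g(M)=\frac12\tr(CM_0)+\frac12\,\E\int_0^T\tr(\sigma_t^2M_t^{-1})\dd t,\qquad M\in\cM .
\]

\begin{definition}[Martingale dual condition, \cite{ENV26}]
MDC holds if $g$ has a minimizer $M\in\cM$ that is \emph{interior}: for each bounded symmetric $\sF^W$-martingale $N$, one has $M+\varepsilon N\in\cM$ whenever $|\varepsilon|$ is small enough.
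\end{definition}

Given any minimizer $M$, interior or not, write
\[
\Lambda_t=M_t^{-1},\qquad A_t=\Lambda_t\sigma_t^2\Lambda_t,\qquad
\Sigma_t=C-\int_0^tA_s\dd s,\qquad
\kappa=\E\int_0^T\tr(\sigma_t^2\Lambda_t)\dd t .
\]
Here $\kappa\le2g(I)<\infty$, and $\Lambda$ is an $\sF^W$-semimartingale by It\^o's formula. Define two pricing rules and a quadratic function by
\[
\bfP^*(Y)_t=p_0+\int_0^t\Lambda_s\dd Y_s,\qquad \hP(Y)=\bfP^*(Y)+[\Lambda,Y],
\]
\[
J(v)=\tfrac12(v-p_0)^\top M_0(v-p_0)+\tfrac12\kappa .
\]
The rule $\bfP^*$ is the one in \cite{ENV26}. Since $[\Lambda,Z]=0$, the two rules give the same price exactly for the strategies in
\[
\mathcal X_0=\{X:[\Lambda,X]=0\}.
\]
This class contains every strategy with $\langle X^i,W^j\rangle=0$ for all $i,j$, and in particular every strategy of finite variation. If $M$ is constant, it contains all strategies.

\begin{theorem}[Equilibrium from a dual minimizer]\label{thm:main}
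Suppose that $M$ minimizes $g$ over $\cM$, as is the case under MDC. Then $\Sigma_t=\int_t^TA_s\dd s$, so $\Sigma_t\in\cS^n_{++}$ for $t<T$ and $\Sigma_T=0$. The system
\begin{equation}\label{eq:feedback}
X^*_t=\int_0^t\sigma_s^2\Lambda_s\Sigma_s^{-1}(\vt-p_0-\xi_s)\dd s,\qquad
\xi_t=\int_0^t\Lambda_s\dd Y^*_s,\qquad Y^*=X^*+Z,
\end{equation}
has a unique solution on $[0,T)$, and the solution extends continuously to $T$.

The rule $\bfP^*$ is standard, $(\bfP^*,X^*)$ is an equilibrium within $\mathcal X_0$, and $(\hP,X^*)$ is an equilibrium. The two have the same price $P^*=p_0+\xi$ and the same wealth $\Pi^*$. With $\sF^*=\sF^{Y^*,W}$:
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item $P_t^*=\E[\vt\mid\sF^*_t]$;
\item $\operatorname{Var}(\vt\mid\sF^*_t)=\Sigma_t$;
\item given $\sF^*_t$, the law of $\xi_T$ is $\cN(\xi_t,\Sigma_t)$, and $P^*_T=\vt$ almost surely;
\item for $t<T$, the law of $\mathrm dX^*_t/\mathrm dt$ given $\sF^*_t$ is Gaussian with mean zero;
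\item $\E[\Pi^*_T\mid\vt]=J(\vt)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Optimality is phrased in \cite{ENV26} for every value $v$ of $\vt$, although conditional expectations are determined only for almost every $v$. To obtain versions that are ordered everywhere, use $J$ for $X^*$, and replace a competitor's version by its minimum with $J$.
\end{remark}

\section{The construction}\label{sec:steps}

Throughout this section, $M$ minimizes $g$ over $\cM$. The four propositions are proved in appendix~\ref{app:proof}.

\subsection{The covariance identity}

Minimality is used only through the following consequence and the finiteness of $\kappa$.

\begin{proposition}\label{prop:budget}
Almost surely $\int_0^TA_t\dd t=C$. Moreover, $\kappa=\tr(CM_0)$.
\end{proposition}

\subsection{The market maker's posterior}

\begin{proposition}\label{prop:posterior}
The system \eqref{eq:feedback} has a unique solution on $[0,T)$. The processes $\xi$ and $Y^*$ extend to continuous square-integrable $\sF^*$-martingales on $[0,T]$, with $\xi_T=\vt-p_0$. Given $\sF^*_t$, the law of $\vt$ is $\cN(p_0+\xi_t,\Sigma_t)$.
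\end{proposition}

\subsection{The insider's profit}

\begin{proposition}\label{prop:bound}
Under $\hP$, every admissible strategy satisfies $\E[\Pi_T\mid\vt]\le J(\vt)$.
\end{proposition}

\begin{proposition}\label{prop:mean}
The strategy $X^*$ lies in $\mathcal X_0$, and its wealth satisfies $\E\sup_t|\Pi^*_t|<\infty$ and $\E\Pi^*_T=\kappa$.
\end{proposition}

Proposition~\ref{prop:budget} gives $\E J(\vt)=\kappa$, so the last two propositions force $X^*$ to attain the bound.

\section{Examples}\label{sec:examples}

The first example shows that dropping interiority enlarges the scope of the theorem. The other two account for the corrections (a) and (b). Their proofs are in appendix~\ref{app:examples}.

\subsection{Martingale volatility}\label{sec:martvol}

Let $n=T=C=1$ and suppose that $\sigma\in\cM$, a case studied in \cite{CDF16}. For $M\in\cM$,
\[
g(M)=\frac12\,\E\int_0^1\Big(M_t+\frac{\sigma_t^2}{M_t}\Big)\dd t\ \ge\ \E\int_0^1\sigma_t\dd t,
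\]
with equality exactly when $M=\sigma$. Thus Theorem~\ref{thm:main} applies with $M=\sigma$ and $\Sigma_t=1-t$. If $\sigma_t=e^{W_t-t/2}$, the minimizer is not bounded away from zero, so MDC fails.

\subsection{Trading on the public signal}

The class $\mathcal X_0$ cannot be removed from the assertion about $\bfP^*$, even for one asset with volatility bounded above and below.

\begin{proposition}\label{prop:deviation}
Let $n=T=C=1$, $p_0=0$, and $\sigma_t=2+e^{(t-1)/2}\sin W_t$. Then MDC holds, and there is an $\sF^I$-semimartingale strategy on $[0,1]$ that is admissible for $\bfP^*$ and earns $\E[\Pi_1\mid\vt]>J(\vt)$ almost surely.
\end{proposition}

\subsection{The terminal date}

\begin{proposition}\label{prop:terminal}
In the setting of Theorem~\ref{thm:main}, put $\rho_t=\|\Sigma_t^{-1/2}A_t\|$.
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item $X^*$ is an $\sF^I$-semimartingale on $[0,T]$ if and only if $\int_0^T\rho_t\dd t<\infty$ almost surely. In that case it is absolutely continuous on $[0,T]$.
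\item The condition holds if $\sup_t\|\sigma_t\|\|\sigma_t^{-1}\|<\infty$ almost surely. In particular, it holds if $n=1$ or if $\sigma$ is continuous on $[0,T]$.
\item The condition fails for some data satisfying MDC, with $n=2$ and $\sigma$ bounded and deterministic.
\end{enumerate}
\end{proposition}

Whenever the candidate is a strategy in the sense of \cite{ENV26}, Theorem~\ref{thm:main} therefore applies within their class of strategies: our convention at $T$ only adds competitors.

\section{Conclusion}

Once a dual minimizer is given, the equilibrium follows from one perturbation, one Gaussian covariance, one application of It\^o's formula to a quadratic form, and a comparison of means. None of these steps requires the matrices to commute. We have not addressed the question, raised in \cite{ENV26}, of when a minimizer exists for general data.

\appendix

\section{Proofs for the equilibrium theorem}\label{app:proof}

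\subsection{The covariance identity}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
The matrix $Q=\int_0^TA_t\dd t$ is finite almost surely because $\Lambda$ is continuous. Every symmetric $\sF^W$-martingale $N$ with $-M\le N\le M$ satisfies
\begin{equation}\label{eq:pairing}
\E\tr(QN_T)=\E\int_0^T\tr(A_tN_t)\dd t .
\end{equation}
Indeed, with $A_t\mathbf 1_{\{\|A_t\|\le k\}}$ in place of $A_t$, this is the tower property. For $N=M$, let $k\to\infty$ by monotone convergence; both sides tend to $\kappa<\infty$. For general $N$, use dominated convergence and $|\tr(A_tN_s)|\le\tr(A_tM_s)$.

Now choose
\[
N_t=\E\big[\eta\,(Q-C)\mid\sF^W_t\big],\qquad \eta=\frac{\lambda_{\min}(M_T)}{1+\|Q-C\|}>0 .
\]
Then $-M\le N\le M$ at time $T$, and hence at all times. So $M+\varepsilon N\in\cM$ for $0<\varepsilon\le\frac12$. The inequality $(1+x)^{-1}\le1-x+2\varepsilon^2$ for $|x|\le\varepsilon$, applied to the eigenvalues of $\varepsilon\Lambda^{1/2}N\Lambda^{1/2}$, gives
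\[
(M+\varepsilon N)^{-1}\le\Lambda-\varepsilon\Lambda N\Lambda+2\varepsilon^2\Lambda .
\]
By minimality and \eqref{eq:pairing},
\[
0\le2g(M+\varepsilon N)-2g(M)\le\varepsilon\,\E\tr\big((C-Q)N_T\big)+2\varepsilon^2\kappa
=-\varepsilon\,\E\big[\eta\|Q-C\|^2\big]+2\varepsilon^2\kappa .
\]
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$ to get $Q=C$. Then \eqref{eq:pairing} with $N=M$ reads $\tr(CM_0)=\kappa$.
\end{proof}

\subsection{Properties of the equilibrium}

\begin{proof}[Proof of Proposition~\ref{prop:posterior}]
By Proposition~\ref{prop:budget}, $\Sigma_t=\int_t^TA_s\dd s$ is invertible for $t<T$, and $\mathrm d(\Sigma^{-1})=\Sigma^{-1}A\Sigma^{-1}\dd t$. In terms of the pricing error $D=\vt-p_0-\xi$, the system \eqref{eq:feedback} says that $\mathrm dD=-A\Sigma^{-1}D\dd t-\Lambda\sigma\dd B$. Equivalently, $\mathrm d(\Sigma^{-1}D)=-\Sigma^{-1}\Lambda\sigma\dd B$. The unique solution is
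\begin{equation}\label{eq:D}
D_t=\Sigma_t\Big(C^{-1}(\vt-p_0)-\int_0^t\Sigma_r^{-1}\Lambda_r\sigma_r\dd B_r\Big),\qquad t<T .
\end{equation}

Condition on $\sF^W_T$. This leaves the law of $(\vt,B)$ unchanged and turns the integral in \eqref{eq:D} into a Wiener integral. So $D$ is conditionally a centered Gaussian process, and for $s\le t<T$,
\begin{equation}\label{eq:cov}
\E[D_sD_t^\top\mid\sF^W_T]
=\Sigma_s\Big(C^{-1}+\int_0^s\Sigma_r^{-1}A_r\Sigma_r^{-1}\dd r\Big)\Sigma_t
=\Sigma_s\Sigma_s^{-1}\Sigma_t=\Sigma_t .
\end{equation}
The right side does not depend on $s$. Thus $D_t$ is conditionally uncorrelated with the family $\xi_s=D_0-D_s$, $s\le t$, and so conditionally independent of it. In other words, $D_t$ has law $\cN(0,\Sigma_t)$ given $\sF^W_T\vee\sF^\xi_t$.

Since $\xi=\int\Lambda\dd Y^*$ and $Y^*=\int M\dd\xi$, we have $\sF^*_t=\sF^W_t\vee\sF^\xi_t$. The matrix $\Sigma_t$ is measurable for this smaller $\sigma$-field, so $D_t$ also has law $\cN(0,\Sigma_t)$ given $\sF^*_t$. This is the asserted posterior for $t<T$.

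In particular, $\xi_t=\E[\vt-p_0\mid\sF^*_t]$ is an $L^2$-bounded martingale. Its limit at $T$ is $\vt-p_0$, because $\E\|D_t\|^2=\E\tr\Sigma_t\to0$ by bounded convergence. This gives the posterior at $T$ as well. Finally, $Y^*=\int M\dd\xi$ is an $\sF^*$-local martingale with $\langle Y^*,Y^*\rangle_t=\int_0^t\|\sigma_s\|^2\dd s$. It is therefore an $L^2$-bounded martingale and converges at $T$.
\end{proof}

\subsection{The wealth decomposition}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Let $X$ be a strategy, let $P$ be its price under either rule, and put $D=\vt-P$. In both cases $P-\int\Lambda\dd Y$ has locally finite variation on $[0,T)$. Hence
\begin{align*}
\mathrm d\Pi&=D^\top\dd Y-D^\top\dd Z-\mathrm dX^\top\Lambda\dd Y,\\
\mathrm d\big(\tfrac12D^\top MD\big)&=-D^\top\big(M\dd P+\mathrm d[M,P]\big)+\tfrac12D^\top(\mathrm dM)D+\tfrac12\,\mathrm dY^\top\Lambda\dd Y .
\end{align*}
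Add these and use $Z=Y-X$ to obtain
\begin{equation}\label{eq:wealth}
\begin{split}
\mathrm d\big(\Pi+\tfrac12D^\top MD\big)
&=\tfrac12\tr(\sigma^2\Lambda)\dd t-\tfrac12\,\mathrm dX^\top\Lambda\dd X+\mathrm dL\\
&\qquad+D^\top\big(\mathrm dY-M\dd P-\mathrm d[M,P]\big),
\end{split}
\end{equation}
where $L=\frac12\int D^\top(\mathrm dM)D-\int D^\top\dd Z$ is an $\sF^I$-local martingale on $[0,T)$ with $L_0=0$.

Taking the covariation of the constant $M\Lambda=I$ with $Y$ gives
\begin{equation}\label{eq:cross}
M\dd[\Lambda,Y]+\mathrm d[M,P]=0 .
\end{equation}
Under $\hP$ we have $M\dd P=\mathrm dY+M\dd[\Lambda,Y]$, so the second line of \eqref{eq:wealth} vanishes. Since $M$ and $\Lambda$ are positive definite, it follows that
\[
\Pi_t\le\tfrac12D_0^\top M_0D_0+\tfrac12\int_0^T\tr(\sigma_s^2\Lambda_s)\dd s+L_t,\qquad t<T .
\]
The integral is independent of $\vt$ and has mean $\kappa$. Choose stopping times $\tau_k<T$ increasing to $T$ such that each $L^{\tau_k}$ is bounded. As $\vt$ is $\sF^I_0$-measurable, $\E[\Pi_{\tau_k}\mid\vt]\le J(\vt)$. If $X$ is admissible, the conditional Fatou lemma gives $\E[\Pi_T\mid\vt]\le J(\vt)$.
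\end{proof}

By \eqref{eq:cross}, $X\in\mathcal X_0$ if and only if $[M,P]=0$. This is the identity used in the proof of \cite[Theorem D.8]{ENV26}.

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
The process $X^*=Y^*-Z$ is continuous on $[0,T]$ and locally absolutely continuous on $[0,T)$. So it is a strategy in $\mathcal X_0$, and $\langle X^*,P^*\rangle=0$. With $D=D_0-\xi$ as in \eqref{eq:D},
\[
\Pi^*_t=\int_0^tD_s^\top(\mathrm dY^*_s-\mathrm dZ_s)
=D_0^\top Y^*_t-\int_0^t\xi_s^\top\dd Y^*_s-\int_0^tD_s^\top\dd Z_s .
\]
The last two integrals are local martingales, in $\sF^*$ and $\sF^I$ respectively. By \eqref{eq:cov}, the second-moment matrices of $\xi_s$ and $D_s$ given $\sF^W_T$ are $C-\Sigma_s$ and $\Sigma_s$, and both are at most $C$. Each integral therefore has expected quadratic variation at most $\E\int_0^T\tr(\sigma_s^2C)\dd s<\infty$, and is a centered $L^2$-bounded martingale. Doob's inequality, applied to these integrals and to $Y^*$, gives $\E\sup_t|\Pi^*_t|<\infty$. Since $D_0=\xi_T$, and $\xi$ and $Y^*$ are square-integrable $\sF^*$-martingales,
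\[
\E\Pi^*_T=\E[\xi_T^\top Y^*_T]=\E\langle\xi,Y^*\rangle_T=\E\int_0^T\tr(\Lambda_t\sigma_t^2)\dd t=\kappa .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Proposition~\ref{prop:budget} gives the assertions about $\Sigma$. Proposition~\ref{prop:posterior} gives the solution of \eqref{eq:feedback}, its extension to $T$, and (i)--(iii). It also gives (iv), since $\mathrm dX^*_t/\mathrm dt$ is an $\sF^*_t$-measurable matrix applied to $\vt-P^*_t$.

The rule $\bfP^*$ is standard. Indeed, $x\mapsto p_0+x$ is the gradient of $\frac12\|p_0+x\|^2$, and $\E\|\int_0^t\Lambda\dd Z\|^2=\E\tr(C-\Sigma_t)\le\tr C$.

By Proposition~\ref{prop:mean}, $X^*$ has the same price and wealth under both rules and is admissible. By Proposition~\ref{prop:bound}, the random variable $J(\vt)-\E[\Pi^*_T\mid\vt]$ is nonnegative. Its mean is
\[
\tfrac12\tr(CM_0)+\tfrac12\kappa-\kappa=0,
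\]
so it vanishes. This proves (v), and Proposition~\ref{prop:bound} now shows that $X^*$ is optimal under $\hP$. The two rules agree on $\mathcal X_0$, so $X^*$ is also optimal within $\mathcal X_0$ under $\bfP^*$. Together with (i), this proves both equilibrium assertions.
\end{proof}

\section{Details for the examples}\label{app:examples}

\subsection{Trading on the public signal}

\begin{proof}[Proof of Proposition~\ref{prop:deviation}]
Here $1\le\sigma\le3$ and $\mathrm d\sigma_t=m_t\dd W_t$, with $m_t=e^{(t-1)/2}\cos W_t$. By section~\ref{sec:martvol}, the minimizer is $M=\sigma$, and it is interior because $M\ge1$. By \eqref{eq:D}, $\vt-P^*_t=(1-t)\vt-\beta_t$, where $\beta_t=(1-t)\int_0^t(1-s)^{-1}\dd B_s$ is a Brownian bridge independent of $(\vt,W)$. Put
\[
G_t=\tfrac12\vt\,(1-t)(M_t-2),\qquad X=X^*-\int M\dd G .
\]
Proposition~\ref{prop:terminal}(i)--(ii), proved independently below, shows that $X$ is a semimartingale on $[0,1]$. Under $\bfP^*$ its price is $P=P^*-G$. Therefore
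\[
D_t=\vt-P_t=\tfrac12\vt\,(1-t)M_t-\beta_t,\qquad D_1=0,
\]
\[
\mathrm d\langle X,X\rangle_t=\tfrac14\vt^2(1-t)^2M_t^2m_t^2\dd t,\qquad
\mathrm d[M,P]_t=-\tfrac12\vt\,(1-t)m_t^2\dd t .
\]
Since $M\dd P=\mathrm dY$, identity \eqref{eq:wealth} becomes
\[
\mathrm d\big(\Pi+\tfrac12MD^2\big)=\tfrac12\sigma^2\Lambda\dd t+\mathrm dL
+\Big(\tfrac18\vt^2(1-t)^2M-\tfrac12\vt\,(1-t)\beta\Big)m^2\dd t .
\]
The processes $M$ and $m$ are bounded, while $\sup_t|\beta_t|$ and $\sup_t|D_t|$ have moments of all orders. Hence $L$ is a square-integrable martingale and $\sup_t|\Pi_t|$ is integrable, so $X$ is admissible. The term containing $\beta$ has mean zero given $(\vt,W)$. Thus
\[
\E[\Pi_1\mid\vt]=J(\vt)+\frac{\vt^2}{8}\,\E\int_0^1(1-t)^2M_tm_t^2\dd t>J(\vt)\quad\text{almost surely.}\qedhere
\]
\end{proof}

\subsection{The terminal date}

\begin{proof}[Proof of Proposition~\ref{prop:terminal}]
(i) The process $X^*$ has zero quadratic variation on $[0,T)$. So it is a semimartingale on $[0,T]$ exactly when it has finite variation there. Its derivative is $MU$, where $U=A\Sigma^{-1}D$ and $D$ is given by \eqref{eq:D}. As $M$ and $M^{-1}$ have bounded paths, finite variation is equivalent to the finiteness of $F=\int_0^T\|U_t\|\dd t$, and it implies absolute continuity.

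Work conditionally on $\sF^W_T$. Then $U_t$ is a centered Gaussian vector with $\E\|U_t\|^2=\rho_t^2$. Hence $\E F\le\int_0^T\rho_t\dd t$, which proves sufficiency. For necessity we use the argument of Jeulin's lemma \cite{Jeu80}. Suppose that the event $\{F\le c\}$ has probability $q>0$ for some finite $c$. Some coordinate of $U_t$ has variance at least $\rho_t^2/n$, so $\mathbb P(\|U_t\|\le\delta\rho_t)\le\delta\sqrt n$. With $\delta=q/(2\sqrt n)$,
\[
c\ \ge\ \int_0^T\E\big[\mathbf 1_{\{F\le c\}}\|U_t\|\big]\dd t\ \ge\ \frac{q\delta}{2}\int_0^T\rho_t\dd t .
\]

(ii) There is a random $c>0$ such that $A_t\ge c\,(\tr A_t)I$ for all $t$. Integrating gives $\Sigma_t\ge c\,(\tr\Sigma_t)I$. Therefore
\[
\int_0^T\rho_t\dd t\le\int_0^T\frac{\tr A_t}{\sqrt{c\tr\Sigma_t}}\dd t=2\sqrt{\tr C/c}<\infty .
\]

(iii) Let $T=1$ and $\sigma_1=I$. For $t<1$ put
\[
\theta_t=\frac{e^{-1/(2(1-t))}}{\sqrt2\,(1-t)},\qquad
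\sigma_t^2=\begin{pmatrix}1&\theta_t\\ \theta_t&2\theta_t^2\end{pmatrix},
\]
and let $C=\int_0^1\sigma_t^2\dd t$. The volatility is bounded and positive definite. Every $M\in\cM$ satisfies
\[
g(M)=\frac12\,\E\int_0^1\tr\big(\sigma_t^2(M_t+M_t^{-1})\big)\dd t\ge\tr C=g(I),
\]
so MDC holds with $M=I$. Then $A=\sigma^2$ and $\Sigma^{22}_t=e^{-1/(1-t)}$. Let $a_t=(1,\theta_t)^\top$ be the first column of $A_t$. By the Cauchy--Schwarz inequality,
\[
\rho_t^2\ \ge\ a_t^\top\Sigma_t^{-1}a_t\ \ge\ \frac{\theta_t^2}{\Sigma_t^{22}}=\frac1{2(1-t)^2},
\]
and so $\int_0^1\rho_t\dd t=\infty$.
\end{proof}

\end{document}
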